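# Sharp bounds on the number of value basis functions for inverse reinforcement learning in continuous spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming approach to inverse reinforcement learning uses two bases: one for the cost, and one for the value function that certifies the optimality of the expert. This work asks how large the second basis must be, and answers the question up to logarithmic factors for all Lipschitz Markov decision processes on $[0,1]^d$. The answer depends on the number of cost features and on an effective dimension $D=d\max\{1,\ln L_{\mathsf P}/\ln(1/\gamma)\}$, where $\gamma$ is the discount factor and $L_{\mathsf P}$ is the Lipschitz constant of the dynamics. We obtain three exponents, according to whether the basis may depend on the expert and its initial distribution, on the initial distribution alone, or on neither. For a planar state, four cost features and nonexpanding dynamics, accuracy $\varepsilon$ takes about $\varepsilon^{-1}$, $\varepsilon^{-3/2}$ and $\varepsilon^{-12/7}$ functions, respectively.

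## 1 Introduction

Inverse reinforcement learning (IRL) looks for a cost under which an observed expert is optimal [1]. For continuous states and actions, Kamoutsi, Schmitt-Förster, Sutter, Cevher and Lygeros [2] describe such costs by linear inequalities in two unknown functions, the cost $c$ and a certificate $u$. They restrict $c$ to the span of $n_c$ features and $u$ to the span of $n_u$ basis functions, and then sample the constraints.

The two restrictions play different roles. The cost features express a modeling assumption. The value basis is a numerical device, and a poor one makes the program reject the true cost even when that cost lies in the span of the features. The sample bounds of [2] grow with $n_u$, while the accuracy depends on a projection residual that is left unquantified. This raises a basic question: *given the cost features, how many value basis functions are needed so that no correct cost is rejected?*

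**Contributions.** Let $k=n_c-1\ge1$ and define

$$
D=d\max\Big\{1,\frac{\ln L_{\mathsf P}}{\ln(1/\gamma)}\Big\},\qquad p=\min\{D,k\},\qquad q=\min\{D,k/2\}. \tag{1}
$$

We show that the worst-case size of the best basis is a power of $1/\varepsilon$, up to logarithmic factors, with the following exponents. The basis may always depend on the dynamics and the cost features.

| Also known when the basis is chosen | Exponent |
|---|---|
| The expert and its initial distribution | $\min\{D,(k-1)/2\}$ |
| The initial distribution | $q$ |
| Neither | $\max\{2pq/(p+q),\ p+1-p/q\}$ |

Two effects stand out.

First, expanding dynamics create dimension. A scalar system with $L_{\mathsf P}=\gamma^{-10}$ can need as many basis functions as a nonexpanding system in ten dimensions. The proof uses an unstable equilibrium to encode arbitrary Hölder families of convex functions in a Lipschitz model.

Second, for $k/2<D<k$, regularity in the state and concavity in the cost weights reinforce each other. In this range the last exponent is strictly smaller than $D$, and strictly smaller than its value for $D\ge k$, where only concavity matters.

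**Related literature.** Certificates based on occupation measures were used for inverse optimal control in [3]; see [4] for recent work in discrete time. The closest result is [2, Prop. 4.2], which bounds the error by a residual in the Lipschitz norm. That bound cannot give a rate uniform over experts (Remark 3.1).

Two elementary rates are available. Standard bases approximate Lipschitz value functions with $O(\varepsilon^{-d})$ terms [5], which becomes about $\varepsilon^{-D}$ under the Hölder regularity studied in [6]. Alternatively, one can solve the problem on a net of $O(\varepsilon^{-k})$ cost weights, as in transfer with successor features [7]. Together these give the exponent $p$. All three of our exponents are strictly smaller when $D>k/2$. We know of no earlier lower bound on $n_u$ for the inverse program.

Bounding one optimal value function by a convex combination of others is familiar from policy transfer [8, 9]. The link between dual feasibility and weighted $L^1$ error is due to de Farias and Van Roy [10].

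In approximation theory, Konovalov and Maiorov [11] determined the $L^1$ widths of Lipschitz convex functions. Siegel and Xu [12] showed that ReLU ridge functions in $k$ variables have $L^2$ widths of order $n^{-3/(2k)}$. These results correspond to the terms $k/2$ and $2k/3$ that appear above for large $D$. They involve neither dynamics nor regularity in a second variable. Our last lower bound builds on the idea of nearly orthogonal ridge functions used in [12]. Random subspaces for uniform approximation go back to Kashin [13], and random projection is a standard tool for entrywise low-rank approximation [14, 15].

**Basic definitions and notations.** We write $|\cdot|$ for the Euclidean norm, $|u|_{\rm L}$ for the Lipschitz seminorm, $\mathbf e_i$ for the unit vectors, and $\langle\mu,u\rangle=\int u\,d\mu$. Put $Q=[0,1]^k$, $H=1/(1-\gamma)$ and $h=d/D\in(0,1]$. Constants depend only on $d,k,\gamma,L_{\mathsf P}$, and $C$ may change between occurrences. We write $A\lesssim B$ if $A\le CB\log^C(1/\varepsilon)$, where $\varepsilon$ is the accuracy under discussion. The notation $\widetilde\Theta$ means that such bounds hold in both directions.

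## 2 Markov decision processes and the inverse program

**Lipschitz models.** Fix integers $d,k\ge1$, a discount factor $\gamma\in(0,1)$ and $L_{\mathsf P}>0$. A *model* consists of an action space $\mathcal A$, a transition law $\mathsf P$ and cost features $c_0,\dots,c_k$. We use the conditions of [2, Assumption 2.1], with the scales fixed.

**Assumption 2.1.**

- (A1) The state space is $\mathcal X=[0,1]^d$, and $\mathcal A$ is a compact subset of a Euclidean space. The product carries the metric $|x-x'|+|a-a'|$.
- (A2) Every Lipschitz $u:\mathcal X\to\mathbb R$ satisfies $|\mathsf Pu|_{\rm L}\le L_{\mathsf P}|u|_{\rm L}$, where $\mathsf Pu(x,a)=\int u(y)\mathsf P(dy|x,a)$.
- (A3) Each feature satisfies $\|c_i\|_\infty\le1$ and $|c_i|_{\rm L}\le1$.

Let $c_\alpha=\sum_i\alpha_ic_i$, let $V_\alpha$ be its optimal discounted value function, and put $T_\gamma^*u=u-\gamma\mathsf Pu$. By standard theory [16], $V_\alpha$ is continuous, $\min_a(c_\alpha-T_\gamma^*V_\alpha)(x,a)=0$ for all $x$, and some stationary policy is optimal from every state. As an infimum of linear functions, $\alpha\mapsto V_\alpha(x)$ is concave and positively homogeneous. It is $H$-Lipschitz for $\|\cdot\|_1$.

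The value function need not be Lipschitz in $x$ when $\gamma L_{\mathsf P}>1$, as the function $W$ in Section 5.1 shows. We therefore use the following estimate in place of the Lipschitz property invoked in [2]; compare [6].

**Lemma 2.1.** *If $\|\alpha\|_\infty\le1$ and $\|x-x'\|_\infty\le\rho\le1$, then $|V_\alpha(x)-V_\alpha(x')|\le C\rho^h\log(2/\rho)$.*

*Proof.* The $n$th value iterate, started from zero, is within $C\gamma^n$ of $V_\alpha$. By (A2) its Lipschitz constant is at most $C\sum_{t<n}(\gamma L_{\mathsf P})^t$. Take $n=\lceil h\ln(1/\rho)/\ln(1/\gamma)\rceil$. Then $\gamma^n\le\rho^h$, and $(\gamma L_{\mathsf P})^t\le\rho^{h-1}$ for $t<n$. ∎

**Certificates.** Let $\mu_{\rm E}$ be the discounted occupancy measure of an expert $\pi_{\rm E}$ with initial distribution $\nu_0$. It has mass $H$ and satisfies $\langle\mu_{\rm E},T_\gamma^*u\rangle=\langle\nu_0,u\rangle$. We call $u$ an *$\varepsilon$-certificate* for $c$ if

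$$
\langle\mu_{\rm E},c-T_\gamma^*u\rangle\le\varepsilon,\qquad c-T_\gamma^*u\ge-\varepsilon\ \text{ on }\mathcal X\times\mathcal A. \tag{2}
$$

The Lipschitz costs with a Lipschitz $\varepsilon$-certificate form the $\varepsilon$-inverse feasibility set of [2].

**The inverse program.** The program (IP) of [2] minimizes $\varepsilon\ge0$ over $c=c_\alpha$ and $u=\sum_{i\le n_u}\beta_iu_i$. The constraints are (2), the bounds $\|\alpha\|_1,\|\beta\|_1\le\theta$, and the normalization $\int(c-T_\gamma^*u)\,dx\,da=1$.

## 3 Complete value spaces and their characterization

A *value space* is a finite-dimensional space $U$ of Lipschitz functions on $\mathcal X$ that contains the constants.

**Definition 3.1.** A value space is *$\varepsilon$-complete for $(\pi_{\rm E},\nu_0)$* if it contains an $\varepsilon$-certificate for every $c_\alpha$ with $\|\alpha\|_1\le1$ under which $\pi_{\rm E}$ is optimal from $\nu_0$.

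We consider three worst-case quantities.

- $\mathsf N_1(\varepsilon)$ is the supremum, over models and pairs $(\pi_{\rm E},\nu_0)$, of the least dimension of an $\varepsilon$-complete space.
- $\mathsf N_2(\varepsilon)$ is the supremum, over models and $\nu_0$, of the least dimension of a space that is $\varepsilon$-complete for all $\pi_{\rm E}$.
- $\mathsf N_3(\varepsilon)$ is the supremum, over models, of the least dimension of a space that is $\varepsilon$-complete for all pairs.

Clearly $\mathsf N_1\le\mathsf N_2\le\mathsf N_3$.

**Proposition 3.1 (Certificates and approximation).** *Let $\pi_{\rm E}$ be optimal for $c_\alpha$ from $\nu_0$.*

1. *If $\|V_\alpha-u\|_\infty\le\varepsilon/2$, then $u$ is an $\varepsilon$-certificate for $c_\alpha$.*
2. *Every $\varepsilon$-certificate for $c_\alpha$ satisfies $u\le V_\alpha+H\varepsilon$ and $\|V_\alpha-u\|_{L^1(\nu_0)}\le3H\varepsilon$.*
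3. *If $U$ is $\varepsilon$-complete for all pairs, then $\operatorname{dist}_\infty(V_\alpha,U)\le H\varepsilon\|\alpha\|_1$ for every $\alpha$.*

*Proof.* By optimality, the first inequality in (2) reads $\langle\nu_0,V_\alpha-u\rangle\le\varepsilon$. Part 1 follows because $c_\alpha\ge T_\gamma^*V_\alpha$.

Integrate the second inequality in (2) against the occupancy measure of an optimal policy started at $x$. This gives $u(x)\le V_\alpha(x)+H\varepsilon$, and part 2 follows.

For part 3 assume $\|\alpha\|_1=1$, and let $U_\alpha$ be the convex set of $u\in U$ that satisfy the second inequality. The function $\langle\nu,V_\alpha-u\rangle$ is affine and continuous in each argument, and the probability measures on $\mathcal X$ form a weakly compact convex set. Sion's minimax theorem [17] gives

$$
\inf_{u\in U_\alpha}\max_x\,(V_\alpha-u)(x)=\max_\nu\inf_{u\in U_\alpha}\langle\nu,V_\alpha-u\rangle\le\varepsilon .
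$$

Combine this with $u\le V_\alpha+H\varepsilon$. ∎

**Theorem 3.1 (Size of a complete value space).** *With $D,p,q$ as in (1), put*

$$
e_\star=\max\Big\{\frac{2pq}{p+q},\ p+1-\frac pq\Big\}.
$$

*Then, as $\varepsilon\to0$,*

$$
\mathsf N_1(\varepsilon)=\widetilde\Theta\big(\varepsilon^{-\min\{D,(k-1)/2\}}\big),\qquad
\mathsf N_2(\varepsilon)=\widetilde\Theta(\varepsilon^{-q}),\qquad
\mathsf N_3(\varepsilon)=\widetilde\Theta(\varepsilon^{-e_\star}).
$$

Section 4 proves the upper bounds and Section 5 the lower bounds.

For illustration, take a scalar state and nine cost features, the dimensions used in the experiments of [2]. Then $e_\star=D$ for $D\le4$, $e_\star=1+3D/4$ for $4\le D\le8$, and $e_\star=7$ for $D\ge8$. With $L_{\mathsf P}>1$ fixed, all three ranges occur as $\gamma$ increases.

**Remark 3.1 (The Lipschitz residual).** Let $\mathcal X=[0,1]$ and $\mathcal A=[-1,1]$, with features $a$ and $ax$ and a constant transition law. The cost $a(x-b)$ has value function $-|x-b|$ plus a constant. For distinct $b\in(0,1)$ these functions are at distance $2$ in $|\cdot|_{\rm L}$. The span of any countable family is therefore at distance at least $1$ from all but countably many of them. So the residual in [2, Prop. 4.2] cannot tend to zero for all experts, whatever basis is used.

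**Remark 3.2 (Experts observed everywhere).** Suppose $\pi_{\rm E}$ is known and $\nu_0$ has full support. Whenever $\pi_{\rm E}$ is optimal, $V_\alpha$ agrees $\nu_0$-almost everywhere with the value of $\pi_{\rm E}$, which is linear in $\alpha$, as in [1]. By continuity these $V_\alpha$ span at most $n_c$ dimensions. The growth of $\mathsf N_1$ thus requires initial distributions without full support.

## 4 Constructing small value spaces

We use two classical results.

- **Polytope approximation** [18]. Let $K$ be a compact convex subset of the unit ball of $\mathbb R^n$ and $0<\eta\le1$. There are at most $C_n\eta^{-(n-1)/2}$ points of $K$ whose convex hull is within $\eta$ of every point of $K$.
- **Random projection** [19]. Given $N\ge2$ vectors of norm at most one and $0<\eta\le1/2$, there is a linear map into dimension $O(\eta^{-2}\log N)$ that changes each of their inner products by at most $\eta$.

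By homogeneity it suffices to treat each of the $2n_c$ facets of $[-1,1]^{n_c}$ and add the resulting spaces. Parametrize a facet affinely by $\alpha(z)$, $z\in Q$, and put

$$
F(x,z)=-V_{\alpha(z)}(x).
$$

This function is bounded by $C$, and it is convex and $C$-Lipschitz in $z$.

### 4.1 The case of a known initial distribution

The first lemma selects cost weights adapted to a given distribution of states.

**Lemma 4.1.** *Let $\nu$ be a probability measure on $\mathcal X$ and $r\ge1$. There are at most $Cr$ points $z_i\in Q$ with the following property. For each $z\in Q$ there is a probability vector $w$ such that $\bar z=\sum_iw_iz_i$ and $R=\sum_iw_iF(\cdot,z_i)-F(\cdot,z)$ satisfy*

$$
|\bar z-z|\le r^{-2/k},\qquad \|R\|_{L^1(\nu)}\le Cr^{-2/k},\qquad \|R\|_\infty\le Cr^{-1/k}.
$$

*Proof.* Put $\eta=r^{-2/k}$ and $f(z)=\langle\nu,F(\cdot,z)\rangle+|z|^2$. Apply polytope approximation with accuracy $\eta$ to the set $\{(z,t):z\in Q,\ f(z)\le t\le\max f\}$. It gives at most $Cr$ points $(z_i,t_i)$.

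Choose a convex combination of them within $\eta$ of $(z,f(z))$. Then $|\bar z-z|\le\eta$ and $\sum_iw_if(z_i)\le f(\bar z)+C\eta$. With $\bar R=\sum_iw_iF(\cdot,z_i)-F(\cdot,\bar z)$, the last inequality says

$$
\langle\nu,\bar R\rangle+\sum_iw_i|z_i-\bar z|^2\le C\eta .
$$

Convexity gives $\bar R\ge0$, so each term is at most $C\eta$. It follows that $\bar R\le C\sum_iw_i|z_i-\bar z|\le C\sqrt\eta$ everywhere. Finally, $\|R-\bar R\|_\infty\le C\eta$. ∎

*Proof of the upper bounds for $\mathsf N_1$ and $\mathsf N_2$.* Multilinear interpolation on a state grid, Lemma 2.1 and Proposition 3.1 give $\mathsf N_3(\varepsilon)\lesssim\varepsilon^{-D}$. The same bound therefore holds for $\mathsf N_1$ and $\mathsf N_2$.

Next apply Lemma 4.1 with $\nu=\nu_0$ and $r=\delta^{-k/2}$, and let $u=\sum_iw_iV_{\alpha(z_i)}$. Then $c_{\alpha(\bar z)}\ge T_\gamma^*u$ and $V_{\alpha(z)}-u=R$. Hence $u$ is a $C\delta$-certificate for $c_{\alpha(z)}$, for every optimal expert. These certificates lie in a space of dimension $C\delta^{-k/2}$.

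Now fix the expert as well. The weights for which it is optimal form the zero set of the nonnegative convex function $\langle\mu_{\rm E},c_\alpha\rangle-\langle\nu_0,V_\alpha\rangle$. They meet the facet in a compact convex subset of $\mathbb R^k$. Approximate this set within $\delta$ by the convex hull of $C\delta^{-(k-1)/2}$ of its points $\alpha^{(i)}$. By linearity of (2), $\sum_iw_iV_{\alpha^{(i)}}$ is a $0$-certificate for $\sum_iw_ic_{\alpha^{(i)}}$. It is thus a $C\delta$-certificate for all weights within $\delta$ of $\sum_iw_i\alpha^{(i)}$.

In both constructions, replace each selected value function by a Lipschitz function within uniform distance $\delta$. This adds at most $2\delta$ to the tolerance. Adjoin the constants and take $\delta=\varepsilon/C$. ∎

### 4.2 The case of an unknown initial distribution

By Proposition 3.1 we now need uniform approximation. We first combine Lemma 4.1 with a state grid, in the manner of blending interpolation [20]. Put $s=\frac12(1/p+1/q)$.

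**Lemma 4.2.** *For every probability measure $\nu$ and $r\ge1$, there is a space $E$ of dimension at most $Cr$ such that*

$$
\operatorname{dist}_{L^2(\nu)}(F(\cdot,z),E)\le Cr^{-s}\log(2r)\quad\text{for all }z\in Q.
$$

*Proof.* Divide $\mathcal X$ into $\lceil r^{1/d}\rceil^d$ equal cubes, and let $g(x)$ be the center of the cube containing $x$. Apply Lemma 4.1 to the average of $\nu$ and its image under $g$. Let $E$ be spanned by the functions $F(\cdot,z_i)$ and the indicators of the cubes.

For a given $z$, put $\Delta=R-R\circ g$. Then

$$
F(\cdot,z)+\Delta=\sum_iw_iF(\cdot,z_i)-R\circ g\in E.
$$

Lemma 4.1 gives $\|\Delta\|_\infty\le Cr^{-1/k}$ and $\|\Delta\|_{L^1(\nu)}\le Cr^{-2/k}$. Since $w$ is a probability vector, Lemma 2.1 also bounds both norms by $Cr^{-1/D}\log(2r)$. Therefore

$$
\|\Delta\|_{L^2(\nu)}^2\le\|\Delta\|_\infty\|\Delta\|_{L^1(\nu)}\le Cr^{-1/p-1/q}\log^2(2r).\qquad∎
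$$

The space in Lemma 4.2 depends on $\nu$. We use it to approximate uniformly on half of the states, and then repeat with a new measure on the remaining states.

**Proposition 4.1 (Uniform approximation).** *For every model and $0<\varepsilon\le1/2$, there is a value space of dimension $\lesssim\varepsilon^{-e_\star}$ within uniform distance $\varepsilon$ of every $V_\alpha$ with $\|\alpha\|_1\le1$.*

*Proof.* Let $\delta=\varepsilon/(C\log(1/\varepsilon))$. Take regular grids $X_0\subset\mathcal X$ and $Z_0\subset Q$ with meshes of order $\delta^{1/h}$ and $\delta$. They have at most $C\delta^{-D}$ and $C\delta^{-k}$ points. So the matrix $F|_{X_0\times Z_0}$ has rank at most $C\delta^{-p}$.

Fix a nonempty $I\subset X_0$, let $\nu$ be uniform on $I$, and put $v_z=F(\cdot,z)|_I$ for $z\in Z_0$. Set

$$
j_0=\lceil s^{-1}\log_2(1/\delta)\rceil,\qquad j_1=\lceil p\log_2(1/\delta)\rceil+1.
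$$

Since $1/s\le p$, we have $j_0<j_1$. Summing the spaces of Lemma 4.2 over dyadic $r$ gives nested subspaces $E_{j_0}\subset\dots\subset E_{j_1}$ of $L^2(\nu)$ with

$$
\dim E_j\le C2^j,\qquad \operatorname{dist}(v_z,E_j)\lesssim2^{-js}.
$$

By the rank bound, we may enlarge $E_{j_1}$ to contain every $v_z$.

Let $(\varphi_{j,i})_i$ be an orthonormal basis of $E_j\ominus E_{j-1}$, and put $\lambda_j=2^{-j(2s+1)/4}$. Define vectors, indexed by $j_0<j\le j_1$ and $i$, by

$$
\mathbf a_x=(\lambda_j\varphi_{j,i}(x)),\qquad \mathbf b_z=(\lambda_j^{-1}\langle v_z,\varphi_{j,i}\rangle_{L^2(\nu)}).
$$

Then $v_z(x)=v_z^0(x)+\mathbf a_x\cdot\mathbf b_z$ with $v_z^0\in E_{j_0}$. With $\Gamma=\sum_{j_0<j\le j_1}2^{j(1/2-s)}$, we have

$$
\int|\mathbf a_x|^2d\nu\le C\Gamma,\qquad |\mathbf b_z|^2\lesssim\Gamma\quad\text{for all }z\in Z_0.
$$

By Markov's inequality, $|\mathbf a_x|^2\le2C\Gamma$ on a set $I'$ containing at least half of $I$. Apply random projection to these $\mathbf a_x$ and all $\mathbf b_z$. It approximates $F|_{I'\times Z_0}$ entrywise within $\delta$ by a matrix of rank

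$$
\lesssim2^{j_0}+\Gamma^2\delta^{-2}\lesssim\delta^{-1/s}+\delta^{-2-p(1-2s)}\lesssim\delta^{-e_\star}.
$$

Here we bounded each term of $\Gamma$ by the larger of the first and last terms.

Start with $I=X_0$ and repeat on the rows not yet covered. After $O(\log(1/\delta))$ rounds we have an entrywise $\delta$-approximation of the whole matrix, of rank $\lesssim\delta^{-e_\star}$. Interpolate its columns multilinearly in $x$. By Lemma 2.1, every $F(\cdot,z)$ is within $C\delta\log(1/\delta)$ of one of the resulting Lipschitz functions. This is at most $\varepsilon$ when the constant defining $\delta$ is large enough. ∎

Together with Proposition 3.1, this proves the upper bound for $\mathsf N_3$. It also gives a rate for the inverse program.

**Corollary 4.1.** *Suppose $\mathcal A$ has positive Lebesgue measure. For every $n_u\ge2$ there is a basis of at most $n_u$ functions, depending only on the model and $n_u$, with the following property. If the expert is optimal for some $c_\alpha$ with $\|\alpha\|_1\le\theta$ and $\int(c_\alpha-T_\gamma^*V_\alpha)=1$, then the optimal value of (IP) is at most $C\theta\,n_u^{-1/e_\star}\log^Cn_u$.*

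*Proof.* By Proposition 4.1, the space contains $u_0$ with $\|V_\alpha-u_0\|_\infty\le\theta\delta$, where $\delta=Cn_u^{-1/e_\star}\log^Cn_u$. Let $\tau$ be the Lebesgue mean of $T_\gamma^*(V_\alpha-u_0)$, so $|\tau|\le2\theta\delta$. Then $u=u_0+H\tau$ satisfies the normalization, and it satisfies (2) with $\varepsilon=4H\theta\delta$. Since $\|u\|_\infty\le C\theta$, a fixed rescaling of the basis ensures $\|\beta\|_1\le\theta$. ∎

## 5 Matching lower bounds

Throughout this section $\varepsilon$ is small and $\Lambda=\log(1/\varepsilon)$.

### 5.1 Encoding convex functions in a Lipschitz model

Let $\mathcal X_+=\{x\in\mathcal X:x_1\ge3/4\}$. The next result shows that the regularity used in Section 4 is essentially the only restriction on value functions.

**Proposition 5.1 (Realization).** *Let $S\subset\mathcal X_+$ be finite. Let $f_x:Q\to[-1,1]$, $x\in S$, be convex and $1$-Lipschitz, with $\|f_x-f_{x'}\|_\infty\le|x-x'|^h$. There are a model with $\mathcal A=[-1,1]^k$ and numbers $v$ and $\kappa\ge1/(C\Lambda)$ such that*

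$$
|V_{(1,z)}(x)-v+\kappa f_x(z)|\le\kappa\varepsilon\qquad(x\in S,\ z\in Q). \tag{3}
$$

*Moreover, all transitions lead into $\{x_1\le1/4\}$. On $\{x_1\le1/2\}$, costs and transitions do not depend on the action. On $\{x_1\ge1/4\}$, condition (A2) holds with constant $L_{\mathsf P}/2$.*

*Proof.* Let $\phi(x,a)=\max_{z\in Q}\{a\cdot z-f_x(z)\}$. Each $f_x$ has a subgradient in $\mathcal A$ at every point of $Q$, so

$$
\min_{a\in\mathcal A}\{\phi(x,a)-a\cdot z\}=-f_x(z). \tag{4}
$$

The function $\phi$ is bounded by $C$ and is $h$-Hölder with constant $C$. Extend it to $\mathcal X\times\mathcal A$ with these properties by McShane's formula. Put $\vartheta(x)=\min\{1,(4x_1-2)_+\}$. For $1\le i\le k$ we take the features

$$
c_i(x,a)=-\kappa\,\vartheta(x)a_i .
$$

If $h=1$, let $\mathsf P=\delta_0$ and $c_0=\kappa\vartheta\phi$, with $\kappa$ a small constant. Then (4) gives (3) with no error, and the other claims are immediate.

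Suppose $h<1$. Write $L=L_{\mathsf P}$, so that $L^h=1/\gamma$ and $\gamma L>1$.

*An amplifier.* Put $b=1/16$ and $c_0(x,a)=\min\{x_1,b\}$. Let $\mathsf P_0$ send $x$ to $\min\{Lx_1,b\}\mathbf e_1$. Under $\mathsf P_0$, the discounted sum of $c_0$ from $y\mathbf e_1$, $0\le y\le b$, is

$$
W(y)=\sum_{t\ge0}\gamma^t\min\{L^ty,b\}.
$$

On $I_j=[bL^{-j-1},bL^{-j}]$ this function is affine, with slope $w_j=\sum_{t\le j}(\gamma L)^t\ge(\gamma L)^j$.

*A decomposition of $\phi$.* Define

$$
\phi^{(j)}(x,a)=\min_{x',a'}\big\{\phi(x',a')+(\gamma L)^j(|x-x'|+|a-a'|)\big\}.
$$

This function is $(\gamma L)^j$-Lipschitz, and

$$
0\le\phi-\phi^{(j)}\le\sup_{\rho\ge0}\{C\rho^h-(\gamma L)^j\rho\}\le C\gamma^j .
$$

Hence $\phi_0=\phi^{(0)}$ and $\phi_j=\phi^{(j)}-\phi^{(j-1)}$ satisfy $\|\phi_j\|_\infty\le C\gamma^j$ and $|\phi_j|_{\rm L}\le2(\gamma L)^j$. Choose $n\le C\Lambda$ with $\|\phi-\phi^{(n)}\|_\infty\le\varepsilon$.

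*The transition law.* Let $\bar y_j$ be the midpoint of $I_j$, and put

$$
y_j(x,a)=\bar y_j+\kappa_0\,\phi_j(x,a)/w_j .
$$

The displacement is at most $C\kappa_0L^{-j}$. For a small constant $\kappa_0\le1/8$, the function $y_j$ therefore takes values in $I_j$, and it is $\frac14$-Lipschitz. Also $W(y_j)=W(\bar y_j)+\kappa_0\phi_j$. Define

$$
\mathsf P=(1-\vartheta)\mathsf P_0+\frac{\vartheta}{n+1}\sum_{j=0}^n\delta_{y_j\mathbf e_1},\qquad \kappa=\frac{\gamma\kappa_0}{n+1}.
$$

On $\{x_1\le1/4\}$ this law has Lipschitz constant $L$. On $\{x_1\ge1/4\}$, the law $\mathsf P_0$ is constant and all destinations lie in a segment of length $b$. The Lipschitz constant there is at most $4b+\frac14\le L/2$. Since $\mathcal X\times\mathcal A$ is convex, (A2) follows. Condition (A3) and the remaining structural claims are clear.

For $x\in S$ we have $\vartheta(x)=1$, and the Bellman equation gives

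$$
V_{(1,z)}(x)=b+\frac{\gamma}{n+1}\sum_{j=0}^nW(\bar y_j)+\kappa\min_a\{\phi^{(n)}(x,a)-a\cdot z\}.
$$

Now (4) yields (3). ∎

### 5.2 The case of a known initial distribution

We need a standard consequence of counting sign patterns, in the style of [21].

**Lemma 5.1.** *There is an absolute constant $\eta_0>0$ such that, for all large $M$, some $\sigma\in\{\pm1\}^{M\times M}$ satisfies $\sum_{i,j}|\sigma_{ij}-B_{ij}|\ge M^2/4$ for every real matrix $B$ of rank at most $\eta_0M$.*

*Proof.* Warren's theorem [22] states that $N$ polynomials of degree at most two in $n\le N$ variables have at most $(8eN/n)^n$ sign patterns without zeros. Matrices of rank at most $r=\lfloor\eta_0M\rfloor$ therefore have at most $(4eM/r)^{2rM}\le e^{M^2/10}$ such patterns, for small $\eta_0$.

By Hoeffding's inequality, a random sign matrix differs from a fixed pattern in fewer than $M^2/4$ places with probability at most $e^{-M^2/8}$. A union bound proves the claim when $B$ has no zero entry. The general case follows by continuity. ∎

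*Proof of the lower bound for $\mathsf N_2$.* Choose $M$ points $x^{(i)}\in\mathcal X_+$ with mutual distances at least $M^{-1/d}/C$. Choose $M$ smooth bumps $\chi_j:Q\to[0,1]$ with disjoint supports, Hessians bounded by $CM^{2/k}$, and $\chi_j(z_j)=1$ at their centers $z_j$. With $\sigma$ from Lemma 5.1, put

$$
f_{x^{(i)}}(z)=\frac1{C_2}\Big(C_1|z|^2+M^{-1/q}\sum_j\sigma_{ij}\chi_j(z)\Big).
$$

Since $1/q\ge2/k$, these functions are convex for large $C_1$. Since $1/q\ge h/d$, they satisfy the other hypotheses of Proposition 5.1 for large $C_2$. Take the resulting model, and let $\nu_0=\nu$ be uniform on the points $x^{(i)}$.

If $U$ is $\varepsilon$-complete for all experts, Proposition 3.1 and homogeneity give

$$
\operatorname{dist}_{L^1(\nu)}(V_{(1,z_j)},U)\le C\varepsilon\qquad(1\le j\le M). \tag{5}
$$

Since $U$ contains the constants, (3) and (5) give a matrix $B$ of rank at most $\dim U$ with

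$$
M^{-2}\sum_{i,j}|\sigma_{ij}-B_{ij}|\le CM^{1/q}\varepsilon\Lambda .
$$

Take $M=\lfloor(C_3\varepsilon\Lambda)^{-q}\rfloor$ with $C_3$ large. The right side is then below $1/4$, so $\dim U>\eta_0M$. ∎

*Proof of the lower bound for $\mathsf N_1$.* For $k=1$ there is nothing to prove. For $k\ge2$, take the model just constructed, with $k-1$ in place of $k$. We add one feature and an alternative that the expert declines:

$$
c_k(x,a)=\kappa_1(1-|4x_1-2|)_+|a_1|,\qquad \mathsf P'=(1-c_k)\mathsf P+c_k\nu .
$$

The transition law changes only on $\{1/4<x_1<3/4\}$. Its Lipschitz constant there is at most $L_{\mathsf P}/2+4\kappa_1\sqrt d$. So Assumption 2.1 holds for a small constant $\kappa_1>0$. The values on $\mathcal X_+$ and on $\{x_1\le1/4\}$ are unchanged.

Let $x^\circ=\mathbf e_1/2$ and $\nu_0=\delta_{x^\circ}$, and let the expert always play $a=0$. For each $j$, consider the weights $(1,z_j,\alpha_k)$ with

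$$
\alpha_k=\gamma\big(\mathsf PV_{(1,z_j)}(x^\circ,0)-\langle\nu,V_{(1,z_j)}\rangle\big).
$$

Their norm is at most $C$, and they make all actions at $x^\circ$ optimal. Actions have no effect on the rest of the expert's trajectory, so the expert is optimal.

Let $V$ be the new value function. An $\varepsilon$-complete space contains an $\varepsilon'$-certificate $u$ for these weights, with $\varepsilon'=C\varepsilon$. The function $w=V+H\varepsilon'-u$ is nonnegative, and $w(x^\circ)\le C\varepsilon$. The second inequality in (2), at the optimal pair $(x^\circ,\mathbf e_1)$, gives

$$
w(x^\circ)\ge\gamma\,\mathsf P'w(x^\circ,\mathbf e_1)\ge\gamma\kappa_1\langle\nu,w\rangle .
$$

Thus (5) holds again, and the preceding argument gives the exponent $\min\{D,(k-1)/2\}$. ∎

### 5.3 The case of an unknown initial distribution

If $D\le k/2$, then $e_\star=q$ and the lower bound follows from $\mathsf N_3\ge\mathsf N_2$. Assume from now on that $D>k/2$, so that $q=k/2<p\le k$.

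The hard family places small copies of a ridge function in many cells of $Q$ and switches them on according to a Hadamard code. Let $m\ge1$ and $\ell\ge8(k+1)$ be powers of two. Fix a Hadamard matrix of order $m^k$, with columns indexed by $i\in\{0,\dots,m-1\}^k$. Let $\Sigma$ consist of the $2m^k$ zero-one vectors $(1\pm\tau)/2$, where $\tau$ ranges over its rows. Let $\Omega=\{0,1/\ell,\dots,1-1/\ell\}^k$.

Fix a smooth $\chi:\mathbb R^k\to[0,1]$, supported in $(0,1)^k$ and equal to one on $[1/4,3/4]^k$. For $\sigma\in\Sigma$ and $\omega\in\Omega$ put

$$
l_\omega(\zeta)=\zeta_k-\omega_k-\frac1{8k}\sum_{j<k}\omega_j\zeta_j,\qquad
G_{\sigma,\omega}(z)=m^{-2}\sum_i\sigma_i\,(\chi|l_\omega|)(mz-i).
$$

The summands have disjoint supports. Hence $G_{\sigma,\omega}$ is the absolute value of a smooth function whose derivatives up to order two are bounded by $C$. It follows that $G_{\sigma,\omega}+C_1|z|^2$ is convex and $C$-Lipschitz for a large constant $C_1$.

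**Lemma 5.2.** *There is a constant $C_0$ with the following property. Suppose $C_0m^2\ell\delta\le1$, and let $E$ be a finite-dimensional space of bounded Borel functions on $Q$ within uniform distance $\delta$ of every $G_{\sigma,\omega}$. Then*

$$
\dim E\ge\frac{(m\ell)^k}{C(1+m^4\ell^3\delta^2)} .
$$

*Proof.* Put $b_j=(-1)^j\binom{k+1}j$ and $\psi(t)=\sum_{j=0}^{k+1}b_j|t-j|$. This function is nonzero and supported in $[0,k+1]$. Its Fourier transform satisfies

$$
|\hat\psi(t)|=2|1-e^{-\mathrm it}|^{k+1}t^{-2}\le C\min\{|t|^{k-1},t^{-2}\}. \tag{6}
$$

Let $\Omega_0=\{\omega\in\Omega:1/4\le\omega_k\le1/2\}$, which has at least $\ell^k/4$ elements. For $\omega\in\Omega_0$ put $K_\omega=\chi\,\psi(\ell\,l_\omega)$. On $Q$, the second factor vanishes unless $\zeta_k\in[1/4,3/4]$. Therefore

$$
\|K_\omega\|_2^2\ge\frac1{C\ell},\qquad \|K_\omega\|_2^2+\|K_\omega\|_1\le\frac C\ell . \tag{7}
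$$

*A Bessel inequality.* Write $\ell\omega=(n,j)\in\mathbb Z^{k-1}\times\mathbb Z$ and $\zeta=(\zeta',\zeta_k)$. For real coefficients $\beta_\omega=\beta_{n,j}$, put $\hat\beta_n(t)=\sum_j\beta_{n,j}e^{-\mathrm ijt}$. Drop $\chi$ and apply Plancherel's identity in $\zeta_k$:

$$
\Big\|\sum_\omega\beta_\omega K_\omega\Big\|_2^2\le\frac1{2\pi\ell}\int_{\mathbb R}|\hat\psi(t)|^2\int_{[0,1]^{k-1}}\Big|\sum_n\hat\beta_n(t)e^{-\mathrm it\,n\cdot\zeta'/(8k)}\Big|^2d\zeta'\,dt .
$$

The inner integrand has period $T=16\pi k/|t|$ in each variable. Covering $[0,1]$ by whole periods bounds the inner integral by $(1+T)^{k-1}\sum_n|\hat\beta_n(t)|^2$. By (6), $|\hat\psi(t)|^2(1+T)^{k-1}\le C/(1+t^2)$. Parseval's identity on successive intervals of length $2\pi$ now gives

$$
\Big\|\sum_\omega\beta_\omega K_\omega\Big\|_2^2\le\frac C\ell\sum_\omega\beta_\omega^2 . \tag{8}
$$

For a Hadamard row $\tau$, put $K_{\tau,\omega}(z)=\sum_i\tau_iK_\omega(mz-i)$. These functions also satisfy (7), and

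$$
\langle K_{\tau,\omega},K_{\tau',\omega'}\rangle=\mathbf 1_{\{\tau=\tau'\}}\langle K_\omega,K_{\omega'}\rangle .
$$

So (8) holds for the whole family. Let $\Pi$ be the orthogonal projection onto $E$ in $L^2(Q)$. Applying the dual form of (8) to an orthonormal basis of $E$ gives

$$
\sum_{\tau,\omega}\|\Pi K_{\tau,\omega}\|_2^2\le\frac C\ell\dim E . \tag{9}
$$

*Each projection is large.* With $\sigma^\pm=(1\pm\tau)/2$, we have

$$
K_{\tau,\omega}=m^2\ell\sum_{j=0}^{k+1}b_j\big(G_{\sigma^+,\,\omega+j\mathbf e_k/\ell}-G_{\sigma^-,\,\omega+j\mathbf e_k/\ell}\big).
$$

Hence each $K=K_{\tau,\omega}$ is within uniform distance $\eta=Cm^2\ell\delta$ of some $g\in E$. For large $C_0$, (7) gives

$$
\langle K,g\rangle\ge\|K\|_2^2-\eta\|K\|_1\ge\frac1{C\ell},\qquad \|g\|_2^2\le\frac C\ell+2\eta^2 .
$$

Consequently

$$
\|\Pi K\|_2^2\ge\frac{\langle K,g\rangle^2}{\|g\|_2^2}\ge\frac1{C\ell(1+\ell\eta^2)}.
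$$

Sum this over the $m^k|\Omega_0|$ functions and compare with (9). ∎

It remains to place the family in the state space, and to balance the number of cells against the resolution within a cell.

*Proof of the lower bound for $\mathsf N_3$.* Let $1\le t\le1/\varepsilon$. Take $m$ to be the least power of two with $m\ge t^{k-p}$. Take $\ell=2^{dJ}$ to be the least power of $2^d$ with $\ell\ge8(k+1)t^{2p-k}$. Then $1\le J\le C\Lambda$ and

$$
\ell^{k-p}\le Cm^{2p-k}. \tag{10}
$$

*Placing the family.* Expand $\omega=\sum_{i=1}^J\omega^{(i)}2^{-di}$, with digits $\omega^{(i)}\in\{0,\dots,2^d-1\}^k$. Fix a bijection $\xi$ from this digit set to $\{0,\dots,2^k-1\}^d$. With $\varrho=2^k+1/J$, put

$$
y(\omega)=\sum_{i=1}^J\xi(\omega^{(i)})\varrho^{-i}\in[0,1]^d .
$$

If $\omega$ and $\omega'$ first differ in digit $i$, then $|\omega-\omega'|\le C2^{-di}$, whereas

$$
|y(\omega)-y(\omega')|\ge\varrho^{-i}\Big(1-\frac{2^k-1}{\varrho-1}\Big)\ge\frac{2^{-ki}}{CJ}.
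$$

Choose $2m^k$ cubes in $\mathcal X_+$, one for each $\sigma$, with sides and mutual distances at least $m^{-k/d}/C$. Put a scaled copy of $y(\Omega)$ in each. This gives a set $S$ in bijection with $\Sigma\times\Omega$. Write $G_x$ for the function attached to $x\in S$.

For distinct $x,x'\in S$, let $i=0$ if they lie in different cubes, and otherwise let $i$ be the first digit in which they differ. In both cases

$$
|x-x'|\ge\frac{(m2^{di})^{-k/d}}{CJ},\qquad \|G_x-G_{x'}\|_\infty\le Cm^{-2}2^{-di}.
$$

By (10), $2^{di}\le\ell$ and $p\le D$,

$$
m^{-2}2^{-di}\le C(m2^{di})^{-k/p}\le C(m2^{di})^{-k/D}\le CJ|x-x'|^h .
$$

So $f_x=(G_x+C_1|z|^2)/(C_2J)$ satisfies the hypotheses of Proposition 5.1 for a large constant $C_2$.

*Applying Lemma 5.2.* In the resulting model, let $U$ be $\varepsilon$-complete for all pairs. Use Proposition 3.1, estimate (3), and the fact that $U$ contains the constants. For every $z$ we obtain $u_z\in U$ with

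$$
|G_x(z)-u_z(x)|\le C\varepsilon\Lambda^2\qquad(x\in S).
$$

The $G_x$ are uniformly Lipschitz, so $z\mapsto u_z$ may be taken piecewise constant. Its coordinates in a basis of $U$ span a space $E$ of functions of $z$ with $\dim E\le\dim U$. For small $\varepsilon$, this space is within $\delta=\varepsilon\Lambda^3$ of every $G_{\sigma,\omega}$.

Up to constant factors, $m\ell$, $m^2\ell$ and $m^4\ell^3$ equal $t^p$, $t^k$ and $t^{k+2p}$. Lemma 5.2 therefore gives

$$
\mathsf N_3(\varepsilon)\ge\frac{t^{pk}}{C(1+t^{k+2p}\delta^2)}\qquad\text{whenever }1\le t\le\delta^{-1/k}/C .
$$

Since $2p>k$, both $t=\delta^{-2/(k+2p)}/C$ and $t=\delta^{-1/k}/C$ are admissible. They give lower bounds of order $\delta^{-2pk/(k+2p)}$ and $\delta^{-(p+1-2p/k)}$, respectively. With $q=k/2$, these exponents are the two terms of $e_\star$. This completes the proof of Theorem 3.1. ∎

**Remark 5.1 (Scope).** The upper bounds are existence results, and their constructions solve forward problems. The hard models depend on $\varepsilon$ and use actions of dimension at most $k$. The lower bounds say that a smaller basis rejects some correct cost. They do not bound the optimal value of (IP) from below, since that program may certify a different cost. The exact logarithmic factors are not determined here.
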